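# How Many Evaluations Determine the Number of Optima of a Gaussian Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer that has found several local minima must decide whether any remain. We determine the cost of this decision when the objective is a Matérn Gaussian process of smoothness $\nu>2$ on $[0,1]^d$, evaluated without noise. With $n$ adaptive evaluations, the least probability of miscounting the local minima is
$$\exp\big\{-\Theta\big(n^{(2\nu-2)/(2\nu-2+d)}\big)\big\}.$$
If the number of evaluations may depend on the data, error probability $\delta$ costs $\Theta\big((\log 1/\delta)^{d/(2\nu-2)}\big)$ evaluations on average. Designs chosen in advance cannot do better than polynomially small error.

One algorithm, based on the posterior derivative process, attains both adaptive rates. It uses function values only, and it locates and classifies every stationary point. The lower bounds hold even when gradients and Hessians are observed. The proof rests on a multiscale estimate, which also shows that the number of stationary points of a Matérn field has an exponential tail in every dimension, although the paths may have only two derivatives.

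*Keywords:* Adaptive design; Bayesian stopping rule; Finite range decomposition; Gaussian derivative process; Number of local optima; Near-critical values.

## 1 Introduction

Finding all the optima of a function involves two tasks: locating those that have been detected, and establishing that no others exist. Roy and Bhattacharya (2020) approach both through the posterior of a Gaussian derivative process. They refine a design where the gradient is small and the Hessian is definite, and propose a Bayesian characterization of the number of local minima as the number of stages tends to infinity. They leave a version using only function values for future work. Their characterization gives neither a rate nor a rule for stopping.

In this article we ask how quickly the number of optima can be learned, by any method. The objective is a Matérn process of smoothness $\nu>2$, the range in which its paths are twice continuously differentiable. Put $\alpha=\nu-1$. The answer depends on how the evaluations are allotted.

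| Allotment | Least probability of a wrong count |
|---|---|
| $n$ points chosen in advance | at least $n^{-C}$ |
| at most $n$ adaptive points | $\exp\{-\Theta(n^{2\alpha/(2\alpha+d)})\}$ |
| $n$ adaptive points on average | $\exp\{-\Theta(n^{2\alpha/d})\}$ |

The middle exponent arises from two rare events. The prior makes the gradient uniformly smaller than $a$ with log-probability of order $-a^{-d/\alpha}$. On such a flat function, it hides a well between $n$ design points with log-probability of order $-a^2n^{2\alpha/d}$. Balancing the two gives the lower bound.

The main difficulty is to show that no other configuration is harder. Nearly degenerate stationary points may occur in clusters, along curves, or at many scales at once. We prove that the total work they cause has an exponential tail (Theorem 7). This also gives the exact order of the logarithmic tail of the number of stationary points (Theorem 12).

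Among earlier methods for enumerating optima, the closest is that of Inatsu et al. (2019). It classifies a finite candidate set, up to fixed tolerances on the gradient and Hessian, from noisy data; see also Mei et al. (2022). Boender and Rinnooy Kan (1987) give Bayesian stopping rules for multistart, with a prior on the number of minima rather than on the function. Li et al. (2024) study the posterior of local extrema in one-dimensional noisy regression. Mischaikow and Wanner (2007) obtain polynomial error bounds for recovering the topology of random nodal sets from uniform grids. Rates such as those of Bull (2011) and Wang et al. (2026) concern the global optimal value. We know of no earlier matching bounds for the count.

For the number of stationary points of a Gaussian field, Gass and Stecconi (2024) and Ancona and Letendre (2023) prove finiteness of the $p$-th moment under smoothness that increases with $p$. In one dimension, Cuzick (1975) treats moments of zero counts using local nondeterminism, and Basu et al. (2020) prove exponential concentration for analytic processes. We are not aware of an earlier exponential moment at finite smoothness for $d\ge2$.

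Several ingredients are borrowed. Certification by subdivision follows Plantinga and Vegter (2004), and our margin is a scale-dependent form of the inverse condition number of Cucker et al. (2008). The decomposition of the prior is Bauerschmidt's (2013), and Lemma 3 is a case of Yomdin's (1983) quantitative Sard theorem. Bézout's theorem is also used to control Gaussian zero counts by Gass and Stecconi (2024). We use no theorem of Roy and Bhattacharya (2020). Their assumption (A6), a uniform lower bound on the eigenvalues of the correlation matrix, fails whenever design points accumulate.

Section 2 sets up the model and bounds the posterior derivative process locally. Section 3 contains two deterministic lemmas, and Section 4 proves the exponential tail bound. Section 5 gives the algorithm, Section 6 proves the optimal rates, and Section 7 concludes.

## 2 Posterior Gaussian derivative process

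### 2.1 Details of the objective function

Let $\mathcal X=[0,1]^d$. Let $f$ be a centered stationary Gaussian field on $\mathbb R^d$ with spectral density proportional to
$$(\kappa^2+|\omega|^2)^{-\nu-d/2},\qquad \kappa>0,\quad \nu>2.$$
Its Cameron–Martin space $\mathbb H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. Write
$$F=\nabla f,\qquad \alpha=\nu-1>1,\qquad \theta=\frac{2\alpha}{2\alpha+d}.$$
Let $M(f)$ be the number of local minimizers of $f$ in $(0,1)^d$. The *index* of a stationary point is the number of negative eigenvalues of its Hessian. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and the prior.

We use Gaussian concentration, Anderson's inequality, and two consequences of the Cameron–Martin formula (Bogachev, 1998). For $\psi\in\mathbb H$,
$$P(f+\psi\in E)\le e^{\|\psi\|_{\mathbb H}^2/2}\,P(f\in E)^{1/2}\quad\text{for measurable }E, \tag{2.1}$$
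$$P(f-\psi\in E)\ge e^{-\|\psi\|_{\mathbb H}^2/2}\,P(f\in E)\quad\text{for symmetric }E. \tag{2.2}$$

### 2.2 Data from the objective function

A *procedure* chooses points of $\mathcal X$ sequentially, using past data and independent randomization. It eventually stops and outputs an integer. Its *error probability* is the probability that the output differs from $M(f)$. In lower bounds, an evaluation reveals $f$, $\nabla f$ and $\nabla^2f$ at the chosen point. Our algorithm uses only the value of $f$.

The posterior given an adaptive history is the usual Gaussian conditional law for the realized design. We denote its mean by $\mu$.

### 2.3 Local accuracy of the posterior derivative process

For a $C^1$ vector field $V$, a set $E$ and a scale $t$, put
$$\|V\|_{E,t}=\sup_{x\in E}\max\{t^{-\alpha}|V(x)|,\ t^{1-\alpha}\|DV(x)\|\}.$$
Let $q=\lfloor\nu\rfloor$. For a cube $Q\subset\mathcal X$ of side $t$, let $\Gamma(Q)$ be its equispaced grid of $(q+1)^d$ points. Let $\mathcal I_Q$ denote tensor polynomial interpolation on this grid, and set
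$$N_Q(g)=\|\nabla(g-\mathcal I_Qg)\|_{Q,t}.$$

**Lemma 1.** *Uniformly in $Q$, we have $P(N_Q(f)>u)\le Ce^{-cu^2}$, and $N_Q(\psi)\le C\|\psi\|_{\mathbb H}$ for $\psi\in\mathbb H$. If the design contains $\Gamma(Q)$, then*
$$P\big(\|\nabla(f-\mu)\|_{Q,t}>u\mid\text{data}\big)\le Ce^{-cu^2}.$$

**Proof.** Write $Q=z+t[0,1]^d$. The field $t^{-\nu}f(z+t\,\cdot)$ has spectral density at most $C|\omega|^{-2\nu-d}$. Split it into the frequencies $|\omega|>1$ and $|\omega|\le1$.

Since $\nu>2$, the first part has bounded expected $C^2$ norm on the unit cube, by Dudley's bound. Since $q+1>\nu$, the derivatives of order $q+1$ of the second part have bounded expected supremum. Interpolation is bounded on $C^2$ and reproduces polynomials of degree $q$, so $EN_Q(f)\le C$. The supremum of a seminorm over the Cameron–Martin unit ball is at most a constant times its Gaussian mean. This gives the bound on $N_Q(\psi)$, and concentration gives the tail bound.

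The residual $f-\mu$ vanishes on $\Gamma(Q)$, so $\|\nabla(f-\mu)\|_{Q,t}=N_Q(f-\mu)$. For a fixed design, $f$ is the independent sum of this residual and $\mu$. Anderson's inequality gives the last claim. ∎

## 3 Cubes on which the stationary points are unresolved

### 3.1 Unresolved and regular cubes

Let $s(V,x)$ be the least singular value of $DV(x)$ when $x$ is interior to $\mathcal X$. Set $s(V,x)=0$ on $\partial\mathcal X$, so that a zero on the boundary counts as degenerate.

Let $A\ge1$ and $0<\varepsilon\le1$. A closed dyadic cube of side $t$ is *$(A,\varepsilon)$-unresolved for $V$* if it contains a point $x$ such that
$$|V(x)|\le At^\alpha\qquad\text{and}\qquad\big(t>\varepsilon\ \text{ or }\ s(V,x)\le At^{\alpha-1}\big). \tag{3.1}$$
Let $U(V;A,\varepsilon)$ be the number of such cubes, over all scales.

For a dyadic cube $Q$ of side $t$, let $Q^*$ be the intersection of its concentric triple with $\mathcal X$. Define the *margin*
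$$m_Q(V)=\min_{x\in Q^*}\max\{t^{-\alpha}|V(x)|,\ t^{1-\alpha}s(V,x)\}.$$
If $R\subset Q$ has side $t/b$, then
$$|m_Q(V)-m_Q(V')|\le\|V-V'\|_{Q^*,t},\qquad m_R(V)\ge b^{\alpha-1}m_Q(V). \tag{3.2}$$

We use an integer $k$, chosen in Section 4.1. Call $Q$ *regular* if $m_Q(F)\ge1$ and some polynomial map $P$ of degree less than $k$ satisfies $\|F-P\|_{Q^*,t}\le m_Q(F)/4$.

**Lemma 2.** *A regular cube contains at most $k^d$ zeros of $F$. For all $A$ and $\varepsilon$, it contains at most $C\{A^{d/\alpha}+\log(1/\varepsilon)\}$ dyadic cubes that are $(A,\varepsilon)$-unresolved for $F$.*

**Proof.** Divide lengths by $t$ and fields by $t^\alpha$, and write $m=m_Q(F)$.

Consider $F_\tau=F+\tau(P-F)$ for $0\le\tau\le1$. At a zero $x\in Q^*$ of $F_\tau$ we have $|F(x)|\le m/4$. Hence $s(F,x)\ge m$, the point is interior to $\mathcal X$, and $s(F_\tau,x)\ge3m/4$. By the implicit function theorem, zeros move with speed at most $1/3$.

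The zeros of $F$ in $\mathcal X$ within distance $1/2$ of $Q$ therefore stay in $Q^*$ and continue to distinct nondegenerate zeros of $P$. Bézout's theorem bounds their number by $k^d$.

Now suppose $x\in Q$ and $|F(x)|\le y\le1/2$. Follow the solution of $F(x_\tau)=(1-\tau)F(x)$ starting at $x$. Along it $s(F,x_\tau)\ge1$, so its speed is at most $y$. Thus $x$ is within distance $y$ of one of the zeros just counted.

Consider subcubes of relative side $u\in\{1,1/2,1/4,\dots\}$. Those with $Au^\alpha>1/2$ number at most $CA^{d/\alpha}$ in total. At each remaining scale, an unresolved subcube comes within $Au^\alpha$ of one of $k^d$ points. There are at most $C(1+Au^{\alpha-1})^d$ such subcubes.

Over the remaining scales with $Au^{\alpha-1}\ge1$, these bounds form a geometric series with sum at most
$$C\big(A\cdot A^{-(\alpha-1)/\alpha}\big)^d=CA^{d/\alpha}.$$
If $Au^{\alpha-1}<1$, the singular value condition in (3.1) fails, so the original side of the subcube must exceed $\varepsilon$. These scales contribute at most $C\{1+\log(1/\varepsilon)\}$. ∎

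### 3.2 Near-critical values of polynomial maps

We need the following theorem of Wongkew (1993). If a real algebraic set in $\mathbb R^D$ has codimension at least $r$ and is defined by polynomials of bounded degree, then its $\tau$-neighborhood meets any unit cube in volume at most $C\tau^r$, for $\tau\le1$. The constant depends only on $D$ and the degree.

**Lemma 3.** *Let $P:\mathbb R^d\to\mathbb R^d$ be polynomial of degree less than $k$, let $R$ be a closed box with sides at most $3$, and let $0<\tau\le1$. Let $Z$ be the image under $P$ of*
$$\partial R\ \cup\ \{x\in R:\ \text{the least singular value of }DP(x)\text{ is at most }\tau\}.$$
*Then the $\tau$-neighborhood of $Z$ meets any unit cube $S$ in volume at most $C\tau$. The constant depends only on $d$ and $k$.*

**Proof.** The image of $\partial R$ is a null set. Where the least singular value is at most $\tau$, the quantity $|\det DP|$ is at most $\tau$ times the sum of the absolute minors of order $d-1$.

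Each minor is, up to sign, the Jacobian of a map $x\mapsto(x_i,(P_l(x))_{l\ne j})$. This map sends $R\cap P^{-1}(S)$ into a box of volume at most $3$, and each value has at most $k^d$ nondegenerate preimages. By the area formula, the absolute minor has integral at most $3k^d$ over $R\cap P^{-1}(S)$. A second application of the area formula gives $\operatorname{vol}(Z\cap S)\le C\tau$.

By the Tarski–Seidenberg theorem, $Z$ is semialgebraic of bounded complexity. Its boundary therefore lies in the zero set of a nonzero polynomial of bounded degree. A point outside $Z$ but within $\tau$ of $Z$ is within $\tau$ of this boundary. Wongkew's theorem completes the proof. ∎

## 4 Exponential tail bound for the number of unresolved cubes

### 4.1 Decomposition of the prior into independent layers

Fix, in this order,
$$\gamma=\tfrac12\min(\alpha-1,1),\qquad p=(d+1)/\gamma,$$
and an integer $k\ge\alpha+d+1$ with $d(d+3)/(k-1)\le\gamma/4$. Let $b$ be a large power of two, and set
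$$B=b^{\gamma/(4(p+d+1))}.$$
Until Theorem 7, constants are independent of $b$.

Let $t_j=b^{-j}$, and let $\mathcal D_j$ be the dyadic cubes of side $t_j$ in $\mathcal X$. The *children* of $Q\in\mathcal D_j$ are the $b^d$ members of $\mathcal D_{j+1}$ that it contains.

**Lemma 4.** *We may write $F=\sum_{j\ge0}F_j$, with almost sure convergence in $C^1(\mathcal X)$, where the $F_j$ are independent smooth centered stationary Gaussian fields. For every $j\ge0$ they have the following properties.*

*(i) The covariance of $F_{j+1}$ vanishes at distances greater than $t_j$.*

*(ii) $F_{j+1}(x)$ is independent of $DF_{j+1}(x)$ and has law $N(0,v_jI)$, where $c\le v_jt_j^{-2\alpha}\le C$.*

*(iii) For $Q\in\mathcal D_j$, put $\sigma_l=\max(t_j^{\alpha-l},t_{j+1}^{\alpha-l})$ and*
$$\eta_Q=\max_{0\le l\le k}\ \sigma_l^{-1}\sup_{Q^*}\|D^lF_{j+1}\|.$$
*Then $P(\eta_Q>u)\le Cb^d\exp(-cu^2/\log b)$.*

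**Proof.** Choose a nonzero even Schwartz function $\varphi\ge0$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$. With $r(\omega)=(\kappa^2+|\omega|^2)^{1/2}$, the spectral density of $f$ is a constant multiple of
$$\int_0^\infty\varphi(ur(\omega))\,u^{2\nu+d-1}\,du.$$
The ranges $u\ge1$ and $t_{j+1}\le u\le t_j$ define independent smooth fields. Call their gradients $F_0$ and $F_{j+1}$.

The function $\varphi(ur(\omega))$ is a superposition of $\cos(vr(\omega))$ with $|v|\le u$. By finite propagation speed for the Klein–Gordon equation, its inverse Fourier transform is supported in $|x|\le u$. This proves (i).

For $u\le1$, rescaling $\omega$ shows that $\int|\omega|^{2l+2}\varphi(ur(\omega))\,d\omega$ is of exact order $u^{-2l-2-d}$. Hence
$$E\|D^lF_{j+1}(x)\|^2\asymp\int_{t_{j+1}}^{t_j}u^{2\alpha-2l-1}\,du\le C_l\,\sigma_l^2\log b.$$
The case $l=0$ and isotropy give the law in (ii). Independence holds because the spectral density is even.

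For (iii), cover $Q^*$ by $Cb^d$ cubes of side $t_{j+1}$. We have $\sigma_{l+i}t_{j+1}^i\le\sigma_l$. The rescaled Sobolev inequality therefore bounds the expected supremum of $\|D^lF_{j+1}\|$ on each small cube by $C\sigma_l\sqrt{\log b}$. Concentration and a union bound prove (iii). Convergence in $C^1$ follows from (iii), Borel–Cantelli and $\alpha>1$. ∎

Let $E_j$ denote expectation given $F_0,\dots,F_j$. Suppose that each $X_Q\ge0$, for $Q\in\mathcal D_j$, depends only on these layers and on $F_{j+1}$ restricted to $Q^*$. Divide the cubes into $5^d$ classes by their positions modulo $5$. By (i), the variables in one class are conditionally independent. Hölder's inequality gives
$$E_j\exp\Big(5^{-d}\sum_QX_Q\Big)\le\prod_Q\big(E_je^{X_Q}\big)^{5^{-d}}. \tag{4.1}$$

### 4.2 Few children are nearly degenerate

Put $G_j=F_0+\dots+F_j$. For $Q\in\mathcal D_j$ define
$$m_Q=m_Q(G_j),\qquad \beta_Q=t_j^{k-\alpha}\sup_{Q^*}\|D^kG_j\|.$$
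By (3.2) and the choice of $k$, every child $R$ of $Q$ satisfies
$$m_R\ge b^{\alpha-1}(m_Q-\eta_Q),\qquad \beta_R\le b^{-d-1}\beta_Q+\eta_Q. \tag{4.2}$$

The next estimate must be uniform in the low-order derivatives of $G_j$, which can be arbitrarily large at scale $t_j$. This is where Lemma 3 is needed.

**Lemma 5.** *If $Q\in\mathcal D_j$, $\beta_Q\le b^{d+1}$ and $b$ is large, then*
$$E_j\big[\#\{\text{children }R:\ m_R\le b^\gamma\}\,;\ \eta_Q\le B\big]\le CB^db^{-3\gamma/4}.$$

**Proof.** Divide lengths by $t_j$ and fields by $t_j^\alpha$, and put $\rho=1/b$. Group the children into at most $Cb^{\gamma/4}$ blocks of diameter at most $Cb^{-(d+3)/(k-1)}$. Fix a block. There is a Taylor polynomial $P$ of degree less than $k$ that approximates $G_j$ and its derivative within $C\rho^2$ on every $R^*$ in the block.

For a child $R$ with center $x_R$, put
$$a_R=F_{j+1}(x_R),\qquad J_R=DF_{j+1}(x_R),\qquad P_R(x)=P(x)+J_R(x-x_R).$$
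On $\{\eta_Q\le B\}$ we have $\|J_R\|\le B$ and $\|D^2F_{j+1}\|\le B\rho^{2\gamma-1}$. Also $B\le\rho^{-\gamma}$. Thus $P_R+a_R$ approximates $G_{j+1}$ on $R^*$ within $C\rho^{1+\gamma}$, and its derivative approximates $DG_{j+1}$ within $C\rho^\gamma$.

Since $\alpha\ge1+2\gamma$, the inequality $m_R\le b^\gamma$ then forces $-a_R$ to lie in the $C\rho^{1+\gamma}$-neighborhood $\mathcal N_R$ of
$$P_R\big(\{x\in R^*:\ s(P_R,x)\le C\rho^\gamma\}\big).$$

Condition on $J_R$, with $\|J_R\|\le B$. By Lemma 4(ii), $-a_R$ has density at most $Ce^{-c|y|^2}$. Tile its range by cubes $S$ of side $\rho$. Lemma 3, applied after dividing both $x$ and $P_R$ by $\rho$, gives
$$\operatorname{vol}(\mathcal N_R\cap S)\le C\rho^{d+\gamma}.$$
Moreover, this intersection is empty unless $R\times S$ lies within $CB\rho$ of the graph of $P$. That condition does not involve $J_R$.

The graph has codimension $d$ in $\mathbb R^{2d}$. By Wongkew's theorem, at most $C(B\rho)^d\rho^{-2d}$ such pairs $(R,S)$ have $S$ in a given unit cube of the range. Summing over unit cubes against the Gaussian density, the block contributes at most
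$$C\rho^{d+\gamma}(B\rho)^d\rho^{-2d}=CB^d\rho^\gamma.$$
Sum over the blocks. ∎

### 4.3 A supermartingale across scales

Choose $K\ge1$, depending only on $d$ and $k$, so that a Taylor polynomial $P$ of degree less than $k$ satisfies $\|G_j-P\|_{Q^*,t_j}\le K\beta_Q/20$. Define
$$w_Q=(1+m_Q)^{-p}+\beta_Q\,\mathbf 1\{K\beta_Q>m_Q\},\qquad W_j=\sum_{Q\in\mathcal D_j}w_Q.$$
The first term measures closeness to degeneracy. The second records roughness when it is large enough to matter.

**Lemma 6.** *Let $\lambda=b^{-d}/(3B)$. If $b$ is large enough, then for all $j$ and $Q\in\mathcal D_j$,*
$$E_j\exp\Big(\lambda\sum_{R\text{ child of }Q}w_R\Big)\le\exp(\lambda w_Q/2).$$

**Proof.** Write $\eta=\eta_Q$ and $\beta'=b^{-d-1}\beta_Q$. We first show that
$$\beta_R\mathbf 1\{K\beta_R>m_R\}\le2\beta'\mathbf 1\{K\beta_Q>m_Q\}+2\eta\mathbf 1\{m_R<2K\eta\}. \tag{4.3}$$
If $\beta'\le\eta$, then $\beta_R\le2\eta$ and the second term suffices. Otherwise $\beta_R\le2\beta'$, and the first term suffices unless $K\beta_Q\le m_Q$. In that last case $\eta\le m_Q/2$, so (4.2) gives $m_R\ge m_Q/2\ge K\beta_R$ and the left side vanishes.

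Summing over the children gives $\sum_Rw_R\le2w_Q/b+Y$, where
$$Y=\sum_R\big[(1+m_R)^{-p}+2\eta\mathbf 1\{m_R<2K\eta\}\big]\le b^d(1+2\eta).$$
Since $e^{\lambda Y}\le1+\lambda Ye^{\lambda Y}$, it is enough to prove
$$E_j\big[Ye^{\lambda Y}\big]=o(1)\,w_Q. \tag{4.4}$$
Here $o(1)$ tends to zero as $b\to\infty$, uniformly in $j$, $Q$ and the earlier layers.

We have $\lambda Y\le\max(1,\eta/B)$, and $B$ is a positive power of $b$. Lemma 4(iii) therefore gives
$$E_j\big[Ye^{\lambda Y};\ \eta>u\big]=o(1)\,u^{-p}\quad\text{uniformly for }u\ge B. \tag{4.5}$$

*Case 1: $m_Q\ge2B$.* Here $w_Q\ge(2m_Q)^{-p}$, and (4.5) handles the event $\eta>m_Q/2$. On its complement, $m_R\ge b^{\alpha-1}m_Q/2\ge2K\eta$. Hence
$$Y\le b^d(b^{\alpha-1}m_Q/2)^{-p}\le2^pb^{-1}m_Q^{-p},$$
which proves (4.4).

In the other two cases $m_Q<2B$, so $w_Q\ge(3B)^{-p}$. By (4.5) we need only consider $\eta\le B$, where $e^{\lambda Y}\le e$.

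*Case 2: $m_Q<2B$ and $\beta_Q>b^{d+1}$.* Then $w_Q\ge b^{d+1}$, while $Y\le3Bb^d=o(b^{d+1})$.

*Case 3: $m_Q<2B$ and $\beta_Q\le b^{d+1}$.* For large $b$ we have $b^\gamma\ge2KB$. The children with $m_R>b^\gamma$ thus contribute at most $b^{d-p\gamma}=b^{-1}$ to $Y$. Each other child contributes at most $3B$. Lemma 5 gives
$$E_j[Y;\ \eta\le B]\le b^{-1}+CB^{d+1}b^{-3\gamma/4}.$$
This is $o(B^{-p})$, because $B^{p+d+1}=b^{\gamma/4}$. ∎

**Theorem 7.** *There is a random variable $\Lambda$ with $Ee^{c\Lambda}<\infty$ such that the following holds almost surely. The function $f$ has at most $\Lambda$ stationary points in $\mathcal X$, all interior and nondegenerate. Simultaneously for all $A\ge1$ and $0<\varepsilon\le1$,*
$$U(F;A,\varepsilon)\le\Lambda\{A^{d/\alpha}+\log(1/\varepsilon)\}.$$

**Proof.** Fix $b$ as in Lemma 6. Constants may now depend on it.

*Step 1: the total weight.* Put $\lambda'=5^{-d}\lambda$. Lemma 6 and (4.1) give $E_je^{\lambda'W_{j+1}}\le e^{\lambda'W_j/2}$. Hence
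$$\exp\Big(\lambda'W_j+\frac{\lambda'}2\sum_{i<j}W_i\Big)$$
is a supermartingale. Its initial value is integrable, since $W_0\le1+\beta_{\mathcal X}$ has a Gaussian tail. Therefore $W=\sum_jW_j$ has a finite exponential moment.

*Step 2: the finer layers.* For $Q\in\mathcal D_j$ let $\zeta_Q=\|F-G_j\|_{Q^*,t_j}$. Then
$$\zeta_Q\le\sum_{i\ge j}b^{-2\gamma(i-j)}\max\{\eta_R:\ R\in\mathcal D_i,\ R\subset Q^*\}.$$
Let $T'$ count the cubes $Q\in\bigcup_j\mathcal D_j$ with $40\zeta_Q>1+m_Q$. For a small constant $c_1$, each of them has some $i\ge j$ and $R\in\mathcal D_i$ satisfying
$$R\subset Q^*,\qquad \eta_R>c_1(1+m_Q)\,b^{\gamma(i-j)}. \tag{4.6}$$

For $R\in\mathcal D_i$, let $Z_R$ count the cubes $Q$ of levels $j\le i$ satisfying (4.6). At most $3^d$ cubes per level qualify, so $Z_R\le C(1+\eta_R)$. The Gaussian tail of $\eta_R$ gives
$$E_i\big[e^{Z_R};\ \eta_R>u\big]\le Cu^{-p}.$$
Since $p\gamma=d+1$, for $0<\xi\le1$ we obtain
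$$E_ie^{\xi Z_R}-1\le\xi E_i\big[Z_Re^{Z_R}\big]\le C\xi\sum_{j\le i}\ \sum_{Q\in\mathcal D_j:\,R\subset Q^*}w_Q\,b^{-(d+1)(i-j)}.$$
Each $Q^*$ contains at most $3^db^{d(i-j)}$ cubes of $\mathcal D_i$. By (4.1), with $\xi'=5^{-d}\xi$,
$$E_i\exp\Big(\xi'\sum_{R\in\mathcal D_i}Z_R\Big)\le\exp\Big(C\xi'\sum_{j\le i}b^{-(i-j)}W_j\Big).$$
Iterating, and using $T'\le\sum_RZ_R$ and Fatou's lemma, gives $E\exp\{\xi'(T'-CW)\}\le1$. For small $\xi'$, Cauchy–Schwarz and Step 1 show that $T'$ has a finite exponential moment.

*Step 3: the irregular cubes.* Suppose $m_Q\ge\max(2,K\beta_Q,20\zeta_Q)$. Then $m_Q(F)\ge0.95\,m_Q$, and the Taylor polynomial of $G_j$ satisfies $\|F-P\|_{Q^*,t_j}\le m_Q/10$. So $Q$ is regular.

An irregular cube therefore has $w_Q\ge\min(3^{-p},2/K)$ or is counted by $T'$. The number $T$ of irregular cubes in $\bigcup_j\mathcal D_j$ satisfies $T\le CW+T'$, and so has a finite exponential moment.

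Since $T<\infty$, the maximal regular cubes in $\bigcup_j\mathcal D_j$ tile $\mathcal X$. There are at most $1+b^dT$ of them. If a dyadic cube lies in none of them, the smallest member of $\bigcup_j\mathcal D_j$ containing it is irregular. At most $2b^dT$ dyadic cubes are of this kind. Lemma 2 now proves the theorem with $\Lambda=C(1+T)$. ∎

## 5 Algorithm for finding all stationary points

The algorithm refines wherever the posterior mean has a small gradient, until its Hessian is safely nonsingular there. Its tolerances match the local posterior uncertainty in Lemma 1. It does not use the constants $b$ and $k$ of the analysis.

**Algorithm 1.** The inputs are $0<\delta\le1/2$ and $0<\varepsilon\le1$. Put $A_i=C_0\sqrt{\log(2i/\delta)}$, where $C_0$ is a large constant.

1. Start with the partition $\{\mathcal X\}$ and evaluate $f$ on $\Gamma(\mathcal X)$.
2. For stages $i=1,2,\dots$:
   - (i) Compute the posterior mean $\mu_i$ from all the data.
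   - (ii) If no cube of the partition is $(2A_i,\varepsilon)$-unresolved for $\nabla\mu_i$, stop. Output the stationary points of $\mu_i$ with their indices.
   - (iii) Otherwise, split one such cube into $2^d$ dyadic cubes and evaluate $f$ on their grids.

Call the output *correct* if there is a bijection from it to the stationary points of $f$ that preserves indices and moves each point by at most $\varepsilon$. A correct output gives the exact numbers of minima, maxima and saddle points.

**Theorem 8.** *Whenever Algorithm 1 stops, the posterior probability that its output is correct is at least $1-\delta$. Its number $N$ of evaluations satisfies*
$$P(N>n)\le\frac{C\delta}{n^2}+C\exp\left\{-\frac{cn}{(\log(2n/\delta))^{d/(2\alpha)}+\log(1/\varepsilon)}\right\}. \tag{5.1}$$
*In particular,*
$$EN\le C\big\{(\log(1/\delta))^{d/(2\alpha)}+\log(1/\varepsilon)\big\}.$$

**Proof.** Let $\mathcal E_i$ be the event that stage $i$ is reached and some cube $Q$ of its partition, of side $t$, has $\|\nabla(f-\mu_i)\|_{Q,t}>A_i$. The partition has at most $2^di$ cubes. By Lemma 1, we can choose $C_0$ so that $\mathcal E_i$ has posterior probability at most $\delta/i^3$, whatever the history.

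Suppose the algorithm stops at stage $i$ and $\mathcal E_i$ does not occur. Put
$$V_\tau=\nabla\mu_i+\tau\nabla(f-\mu_i),\qquad 0\le\tau\le1.$$
Let $x$ be a zero of $V_\tau$, lying in a partition cube of side $t$. Then $|\nabla\mu_i(x)|\le A_it^\alpha$. The stopping condition gives $t\le\varepsilon$ and $s(\nabla\mu_i,x)>2A_it^{\alpha-1}$. So $x$ is interior and $s(V_\tau,x)>A_it^{\alpha-1}$.

By compactness and the implicit function theorem, the zeros form finitely many disjoint paths over $0\le\tau\le1$. The index is constant along each path, and the speed is at most
$$\frac{A_it^\alpha}{A_it^{\alpha-1}}\le\varepsilon.$$
This proves correctness.

If a cube is split at stage $l$ and $\mathcal E_l$ does not occur, that cube is $(3A_l,\varepsilon)$-unresolved for $F$. No cube is split twice. Considering the stages $i/2<l\le i$, we get
$$P(\text{stage }i\text{ ends with a split})\le\sum_{l>i/2}\frac{\delta}{l^3}+P\big(U(F;3A_i,\varepsilon)\ge i/2\big).$$
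Each stage uses a bounded number of evaluations, so Theorem 7 gives (5.1).

For the mean, use $(\log(2n/\delta))^a\le C\{(\log(1/\delta))^a+(\log2n)^a\}$ with $a=d/(2\alpha)$, and sum (5.1) over $n$. ∎

## 6 Bayesian characterization of the number of local minima

### 6.1 Hidden wells

Fix a nonnegative $\chi\in C_c^\infty((0,1)^d)$ that equals $2\sqrt d$ at the center. For a cube $Q=z+h[0,1]^d\subset\mathcal X$ and $a>0$, put
$$\psi_{Q,a}(x)=-ah\,\chi\big((x-z)/h\big).$$
Sobolev scaling gives
$$\|\psi_{Q,a}\|_{\mathbb H}^2\le Ca^2h^{-2\alpha}. \tag{6.1}$$
If $|\nabla g|\le a$ on $Q$, then $g+\psi_{Q,a}$ is smaller at the center than anywhere on $\partial Q$. It therefore has a local minimum inside $Q$.

**Lemma 9.** *Consider a procedure with error probability $e$. Let $\Omega_Q$ be the event that it stops without evaluating in the interior of $Q$, and that $0<|\nabla f|\le a$ throughout $Q$. Then*
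$$e\ge\tfrac14P(\Omega_Q)^2\exp(-Ca^2h^{-2\alpha}).$$

**Proof.** Write $\psi=\psi_{Q,a}$. On $\Omega_Q$, with the same randomization, the procedure sees identical data for $f$ and $f+\psi$. Adding $\psi$ destroys no local minimum and creates at least one. Since $M(f)<\infty$, the output is wrong for at least one of the two functions. By (2.1),
$$P(\Omega_Q)\le e+e^{1/2}\exp(\|\psi\|_{\mathbb H}^2/2).$$
Now use (6.1). ∎

We also need the small ball bound
$$P\Big(\sup_{\mathcal X}|\nabla f|\le a\Big)\ge\exp(-Ca^{-d/\alpha}),\qquad 0<a\le1. \tag{6.2}$$
Li and Linde (1999) prove that if the Cameron–Martin unit ball has metric entropy $O(a^{-r})$, with $0<r<2$, then the negative logarithm of the small ball probability is $O(a^{-2r/(2-r)})$. For $\nabla f$, this unit ball is bounded in $H^{\alpha+d/2}$. Its entropy in the uniform norm thus has exponent $r=d/(\alpha+d/2)$ (Birman and Solomjak, 1967). Since $2r/(2-r)=d/\alpha$, (6.2) follows.

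### 6.2 Optimal rates

**Theorem 10.** *Let $\nu>2$ and $d\ge1$. For all sufficiently large $n$ and sufficiently small $\delta$, the following hold.*

*(a) The least error probability $e_n$ among procedures using at most $n$ evaluations satisfies*
$$\exp(-Cn^\theta)\le e_n\le\exp(-cn^\theta),\qquad\theta=\frac{2\nu-2}{2\nu-2+d}.$$

*(b) The least expected number of evaluations among procedures with error probability at most $\delta$ lies between constant multiples of $(\log(1/\delta))^{d/(2\nu-2)}$.*

*(c) Every procedure whose $n$ points are chosen independently of $f$ has error probability at least $n^{-C}$.*

*Algorithm 1 attains the upper bounds using function values only. In (a), with the same error bound, it gives the index of every stationary point and its location within $\exp(-n^{1-\theta})$.*

**Proof.** *Upper bounds.* Part (b) follows from Theorem 8 with $\varepsilon=1$.

For (a), run Algorithm 1 with $\delta=\exp(-n^\theta)$ and $\varepsilon=\exp(-n^{1-\theta})$. Give an arbitrary answer if it would need more than $n$ evaluations. Since $\theta d/(2\alpha)=1-\theta$, the denominator in (5.1) is $O(n^{1-\theta})$. The total failure probability is at most $C\exp(-cn^\theta)$.

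*Lower bounds in (a) and (b).* Partition $\mathcal X$ into at least $2^{d+2}n$ congruent cubes of side $h\asymp n^{-1/d}$. Let $\Omega$ be the event that

- the procedure uses at most $n$ evaluations,
- $f$ has at most $n$ stationary points, and
- $\sup_{\mathcal X}|\nabla f|\le a$.

On $\Omega$, the event $\Omega_Q$ occurs for at least half of the cubes. Some fixed cube therefore has $P(\Omega_Q)\ge P(\Omega)/2$. Lemma 9 gives
$$e\ge\tfrac1{16}P(\Omega)^2\exp(-Ca^2n^{2\alpha/d}). \tag{6.3}$$

For (a), take $a=n^{-\theta\alpha/d}$. By (6.2) and Theorem 7,
$$P(\Omega)\ge\exp(-Cn^\theta)-Ce^{-cn}.$$
We have $\theta<1$ and $a^2n^{2\alpha/d}=n^\theta$. So (6.3) proves the lower bound.

For (b), take $a$ to be a large constant and $n=\lceil C(1+EN)\rceil$. Markov's inequality and Theorem 7 give $P(\Omega)\ge1/2$. Then (6.3) yields $\log(1/\delta)\le C(1+EN)^{2\alpha/d}$.

*Part (c).* Condition on the design. Choose a cube $Q$ of side $h\asymp n^{-1/d}$ with no design point in its interior. By Lemma 1, with probability at least $1/2$, both $N_Q(f)$ and the values of $f$ on $\Gamma(Q)$ are bounded by a constant.

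Divide the range of these grid values into at most $h^{-C}$ cells of side $h^\nu$. For some cell, and hence for some polynomial $g$,
$$P\Big(\sup_Q|\nabla f-\nabla g|\le a\Big)\ge\tfrac12h^C,\qquad a=C_2h^\alpha,$$
where $C_2$ is a constant. By Anderson's inequality the same bound holds with $g=0$.

Apply (2.2) to a function of bounded $\mathbb H$-norm whose gradient is $2ae_1$ on $Q$, where $e_1$ is the first coordinate vector. It gives
$$P\big(a\le|\nabla f|\le3a\text{ on }Q\big)\ge ch^C.$$
Lemma 9, with $3a$ in place of $a$, completes the proof. ∎

### 6.3 Posterior concentration at a fixed objective function

Roy and Bhattacharya (2020) regard the objective as a fixed function. The same algorithm is optimal in that setting.

**Theorem 11.** *Let $f_0\in\mathbb H$ have only interior, nondegenerate stationary points in $\mathcal X$. Constants may depend on $f_0$.*

*(a) For small $\delta$, Algorithm 1 applied to $f_0$ with $\varepsilon=1$ stops with a correct output after $N\le C(\log(1/\delta))^{d/(2\alpha)}$ evaluations. At that time,*
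$$P\big(M(f)\ne M(f_0)\mid\text{data}\big)\le\delta\le\exp(-cN^{2\alpha/d}).$$

*(b) After any $n\ge1$ evaluations of $f_0$, this posterior probability is at least $\exp(-Cn^{2\alpha/d})$.*

**Proof.** (a) The posterior mean is an orthogonal projection of $f_0$ in $\mathbb H$. For small $\delta$, Lemma 1 therefore gives
$$\|\nabla(f_0-\mu_i)\|_{Q,t}\le C\|f_0\|_{\mathbb H}\le A_i$$
at every stage and on every cube of the partition.

There are finitely many stationary points. Wherever $|\nabla f_0(x)|$ is small enough, $x$ is within $C|\nabla f_0(x)|$ of one of them and $s(\nabla f_0,x)\ge c$. The count in the proof of Lemma 2 thus gives $U(\nabla f_0;A,1)\le CA^{d/\alpha}$.

If the first $i$ stages all split, then $i\le CA_i^{d/\alpha}$, which gives the bound on $N$. The path argument of Theorem 8 shows that the output is correct for $f_0$. It is also correct for a posterior draw with probability at least $1-\delta$.

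(b) Choose a constant $a$ so that $\sup_{\mathcal X}|\nabla\mu|\le a/2$, and so that $\sup_{\mathcal X}|\nabla(f-\mu)|\le a/2$ has posterior probability at least $1/2$. By the projection property and Anderson's inequality, $a$ can be chosen independently of the design.

Take $M(f_0)+1$ disjoint cubes of side comparable to $n^{-1/d}$ with no design points in their interiors. Let $\Psi$ be the sum of their wells $\psi_{Q,a}$. It belongs to the Cameron–Martin space of the posterior, and $\|\Psi\|_{\mathbb H}^2\le Cn^{2\alpha/d}$.

By (2.2) for the posterior residual, the event $\sup_{\mathcal X}|\nabla(f-\Psi)|\le a$ has posterior probability at least $\frac12\exp(-Cn^{2\alpha/d})$. On this event $M(f)>M(f_0)$. ∎

### 6.4 Prior distribution of the number of optima

**Theorem 12.** *Let $\nu>2$ and $d\ge1$, and let $S(f)$ be the number of stationary points of $f$ in $\mathcal X$. For all large $m$,*
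$$e^{-Cm}\le P(M(f)\ge m)\le P(S(f)\ge m)\le e^{-cm}.$$

**Proof.** The upper bound is part of Theorem 7.

For the lower bound, partition $\mathcal X$ into cubes of side $h=1/\lceil m^{1/d}\rceil$, and put $a=h^\alpha$. Let $\Psi$ be the sum of the wells $\psi_{Q,a}$ over all the cubes. Their supports are disjoint, so $\|\Psi\|_{H^l}\le Cah^{1-l}$ for every integer $l\ge0$. Interpolation gives $\|\Psi\|_{\mathbb H}^2\le Ch^{-d}$.

By (2.2) and (6.2), the event $\sup_{\mathcal X}|\nabla(f-\Psi)|\le a$ has probability at least $e^{-Cm}$. On this event every cube contains a local minimum of $f$. ∎

## 7 Summary and conclusion

### 7.1 What has been established

For every Matérn prior with twice differentiable paths, the posterior derivative process determines the number of optima at the best possible rate, with an explicit stopping rule. Adaptive refinement changes the error from polynomial to stretched exponential. Allowing the number of evaluations to depend on the data improves the exponent again. Observing gradients and Hessians can improve only the constants in these two adaptive rates.

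### 7.2 Limitations and open questions

Our bounds count evaluations rather than arithmetic operations. They assume known covariance parameters, and we have not tracked how the constants depend on $d$. They therefore make no claim about practical performance in high dimensions.

The squared exponential kernel used by Roy and Bhattacharya (2020) is not covered, since its Cameron–Martin space contains no compactly supported wells. Its optimal rate, and the leading constants in Theorem 10, remain to be determined.
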